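\documentclass[conference,twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Single-Sender Achievability Proof of the
Storage-Computation-Communication Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the achievability theorem of Yan, Yang,
and Wigger for MapReduce systems in which storage, computation, and
communication are each summed over the nodes. In earlier proofs all nodes
transmit, and the missing intermediate values (IVAs) are divided among
several senders. Here one node stores every file and is the only sender.
It transmits XORs of whole IVAs, and the three costs are read off a single
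file. For $K$ nodes and an integer storage space $r$, the scheme attains
the optimal communication load with $\binom{K-1}{r-1}$ files. A separate
argument shows that no scheme that stores whole files and is correct for
all values of the IVAs attains this load exactly with fewer files.
\end{abstract}

\section{Introduction}

In a MapReduce system \cite{MapReduce}, $K$ nodes jointly evaluate $K$
functions of $N$ files. The nodes first turn the files they store into
intermediate values (IVAs), then exchange IVAs, and finally combine them
into the outputs. Li \emph{et al.} \cite{Li} determined the least
communication for a given total storage, and attained it with their coded
distributed computing (CDC) scheme. Ezzeldin \emph{et al.} \cite{Ezzeldin}
removed the IVAs that CDC computes but never uses. The resulting scheme is
known as modified CDC (M-CDC).

Yan, Yang, and Wigger \cite{YYW} established an achievable tradeoff among
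storage, computation, and communication, restated below as
Theorem~\ref{thm:main}. Their D3C scheme labels files and signals by nested
pairs of node sets, and three extensions of it cover the non-integer
parameters. They later proved a matching converse and noted that sharing
between M-CDC schemes already yields the whole tradeoff
\cite[Remark~1]{YYWconverse}; see also \cite{YYWjournal}. This is the
simplest earlier proof that we know of. Its core is the CDC shuffle: in
every multicast group, the data wanted by each member are divided among the
other members, and each member transmits its own XOR of the parts assigned
to it.

In this work, we keep the sharing step and remove that shuffle. The three
costs are \emph{sums} over the nodes, so the nodes need not be treated
alike. We place one copy of every file at the same node, called the
\emph{hub}, and let it do all the transmitting. No data have to be divided,
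no senders have to be assigned, and each multicast group receives one XOR.
All three costs are the same as in M-CDC. The resulting proof, in
Section~\ref{sec:scheme}, uses no outside result and no binomial identity.

The XORs sent by the hub are those of the coded caching scheme of
Maddah-Ali and Niesen \cite{MN} for $K-1$ users. They have been used in
distributed computing with additional senders that have no output function,
namely the helpers of \cite{Yu} and the master of \cite{Chen}. The closest
ideas come from device-to-device caching. Yapar \emph{et al.}
\cite[Remark~2]{Yapar} describe their symmetric scheme as $K$ single-server
schemes with $K-1$ users each. Ibrahim \emph{et al.}
\cite[Sec.~VII]{Ibrahim} consider a network in which one user caches the
whole library, and Zhang \emph{et al.} \cite{Zhang} reduce the splitting,
for equal cache sizes, by selecting the transmitters. Our contribution is
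the observation that \emph{one} single-server scheme, run by an ordinary
node, suffices for Theorem~\ref{thm:main}. We also show that, for integer
storage space, it uses the fewest files with which the optimal load can be
attained exactly (Proposition~\ref{prop:files}).

\textbf{Notations:} We write $[n]$ for $\{1,\ldots,n\}$, $|\mathcal{S}|$
for the size of a set $\mathcal{S}$, and $\oplus$ for bitwise XOR.

\section{System Model}\label{sec:model}

The model is that of \cite{YYW}. There are $K$ nodes and $N$ files
$w_1,\ldots,w_N$. Node $k$ must output
\begin{equation*}
u_k=h_k(v_{k,1},\ldots,v_{k,N}),\qquad v_{k,n}\triangleq f_{k,n}(w_n),
\end{equation*}
where $h_k$ is a reduce function, the $f_{k,n}$ are map functions, and each
IVA $v_{k,n}$ has $T$ bits. A \emph{procedure} has three phases.

\subsubsection{\textbf{Map Phase}}
Node $k$ stores a set $\mathcal{M}_k\subseteq\{w_1,\ldots,w_N\}$ and
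computes a set of IVAs
$\mathcal{C}_k\subseteq\{v_{q,n}:q\in[K],\,w_n\in\mathcal{M}_k\}$.

\subsubsection{\textbf{Shuffle Phase}}
Node $k$ forms a signal $X_k$ of $l_k\ge0$ bits from $\mathcal{C}_k$. All
other nodes receive it without error.

\subsubsection{\textbf{Reduce Phase}}
From $\mathcal{C}_k$ and $X_1,\ldots,X_K$, Node $k$ must recover
$\mathcal{V}_k\triangleq\{v_{k,n}:n\in[N]\}$, whatever values the IVAs
take. It then applies $h_k$.

\begin{definition}[Costs]
The \emph{storage space}, \emph{computation load}, and \emph{communication
load} of a procedure are, respectively,
\begin{equation*}
\frac{\sum_{k}|\mathcal{M}_k|}{N},\qquad
\frac{\sum_{k}|\mathcal{C}_k|}{NK},\qquad
\frac{\sum_{k}l_k}{NKT}.
\end{equation*}
\end{definition}

\begin{definition}[Achievability]\label{def:ach}
A triple $(r,c,L)$ is \emph{achievable} if, for every $\epsilon>0$ and all
sufficiently large $N$, some procedure has costs at most $r+\epsilon$,
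$c+\epsilon$, and $L+\epsilon$.
\end{definition}

For integers $r\in[K]$, let
\begin{equation}\label{eq:Lstar}
L^*(r)\triangleq\frac1r\left(1-\frac rK\right),
\end{equation}
and extend $L^*$ linearly between consecutive integers. Since $1/r$ is
convex, this is the lower convex envelope of these $K$ points.

\begin{remark}
This is the meaning of $L^*(r)$ in \cite[Remark~1]{YYW}, written out
explicitly in \cite[Sec.~III]{YYWconverse}. By \cite[Theorem~1]{Li}, every
achievable triple with $r\in[1,K]$ has $L\ge L^*(r)$. At a non-integer $r$,
the right side of \eqref{eq:Lstar} is smaller than $L^*(r)$, so it is not
achievable there. Our proofs do not rely on this remark.
\end{remark}

\section{Main Result}\label{sec:result}

\begin{theorem}[Yan, Yang, and Wigger \cite{YYW}]\label{thm:main}
Let $r\in[1,K)$, and put
\begin{align*}
g_r&\triangleq\lfloor r\rfloor
 +\frac{(r-\lfloor r\rfloor)(K-\lceil r\rceil)}{K-r},\\
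c^*(r)&\triangleq\frac rK+\left(1-\frac rK\right)g_r.
\end{align*}
The triple $(r,c,L)$ is achievable in each of the following cases.
\begin{enumerate}
\item[(a)] For some $g\in\{1,\ldots,\lfloor r\rfloor\}$,
\begin{equation*}
c=\frac rK+\left(1-\frac rK\right)g,\qquad L=\frac{(1-r/K)^2}{c-r/K}.
\end{equation*}
\item[(b)] $c^*(r)\le c\le r$ and $L=L^*(r)$.
\item[(c)] $1\le c\le c^*(r)$, and $(c,L)$ lies on the lower convex
envelope of $(c^*(r),L^*(r))$ and the pairs in (a).
\end{enumerate}
\end{theorem}

The idea of the proof is already visible with three nodes.

\begin{example}
Let $K=3$ and $N=2$, and let Node $3$ be the hub.
\begin{center}
\begin{tabular}{ccl}
\toprule
Node & stores & computes\\
\midrule
$1$ & $w_1$ & $v_{1,1},\ v_{2,1}$\\
$2$ & $w_2$ & $v_{2,2},\ v_{1,2}$\\
$3$ & $w_1,w_2$ & $v_{3,1},\ v_{3,2},\ v_{2,1},\ v_{1,2}$\\
\bottomrule
\end{tabular}
\end{center}
The hub sends $v_{1,2}\oplus v_{2,1}$, which gives $v_{1,2}$ to Node $1$
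and $v_{2,1}$ to Node $2$. The costs are $(2,\frac43,\frac16)$. The same
triple is obtained in \cite[Example~1]{YYW} with six files and three
senders.
\end{example}

Table~\ref{tab:compare} compares the general scheme with the earlier ones.
The next result shows that its number of files cannot be lowered. It is
proved in the Appendix and plays no part in the proof of
Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:files}
Let $r\in[K-1]$ be an integer. In the model of Section~\ref{sec:model},
for every $T\ge1$, the least $N$ for which some procedure has storage space
at most $r$ and communication load at most $L^*(r)$ (with no $\epsilon$
allowed) is $\binom{K-1}{r-1}$.
\end{proposition}

\begin{table}[t]
\centering
\caption{The basic schemes when each XOR serves $g$ nodes. The last row
assumes that individual IVAs are not cut.}
\label{tab:compare}
\begin{tabular}{lccc}
\toprule
 & D3C \cite{YYW} & M-CDC \cite{Ezzeldin} & Here\\
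\midrule
Senders & $K$ & $K$ & $1$\\
Parts per requested batch & $g$ & $g$ & $1$\\
Label of a signal & $(\mathcal{I},\mathcal{J},k)$ & $(\mathcal{J},k)$
 & $\mathcal{J}$\\
Files & $g\binom Kr\binom rg$ & $g\binom Kg$ & $\binom{K-1}{g-1}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Single-Sender Scheme}\label{sec:scheme}

This section contains the whole proof of Theorem~\ref{thm:main}. Define
\begin{equation*}
P(r,g)\triangleq\left(r,\ \frac rK+\Big(1-\frac rK\Big)g,\
\frac1g\Big(1-\frac rK\Big)\right).
\end{equation*}
We first construct a scheme with costs $P(g,g)$ for each $g\in[K]$, and
then obtain the theorem by taking convex combinations.

Let Node $K$ be the hub. Take a block of $N_g\triangleq\binom{K-1}{g-1}$
files, and label them $w_{\mathcal{S}}$ by the sets
$\mathcal{S}\subseteq[K-1]$ of size $g-1$.

1) \emph{Map Phase:} File $w_{\mathcal{S}}$ is stored at the $g$ nodes of
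$\mathcal{S}\cup\{K\}$, its \emph{holders}. If $q$ is a holder, then
$v_{q,\mathcal{S}}$ is computed by Node $q$ alone. Otherwise, we call
$v_{q,\mathcal{S}}$ \emph{missing}, and all $g$ holders compute it.

2) \emph{Shuffle Phase:} For each $\mathcal{J}\subseteq[K-1]$ of size $g$,
the hub sends
\begin{equation*}
Z_{\mathcal{J}}\triangleq\bigoplus_{q\in\mathcal{J}}
v_{q,\mathcal{J}\setminus\{q\}}.
\end{equation*}
Every term is a missing IVA, so the hub has computed it.

3) \emph{Reduce Phase:} A missing IVA $v_{k,\mathcal{S}}$ occurs in exactly
one XOR, the one with $\mathcal{J}=\mathcal{S}\cup\{k\}$. Node $k$ has
computed every other term $v_{q,\mathcal{J}\setminus\{q\}}$ of this XOR,
because $k\in\mathcal{J}\setminus\{q\}$. It cancels these terms and obtains
$v_{k,\mathcal{S}}$.

4) \emph{Analysis:} Each file is stored $g$ times. Of its $K$ IVAs, $g$ are
computed once, and the $K-g$ missing ones are computed $g$ times. Since the
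XORs partition the missing IVAs into groups of $g$, there are $(K-g)/g$
XORs of $T$ bits per file. The costs are thus
\begin{equation*}
\left(g,\ \frac{g+(K-g)g}{K},\ \frac{K-g}{gK}\right)=P(g,g).
\end{equation*}
For $g=K$, the block is a single file stored everywhere, and nothing is
sent.

5) \emph{Sharing:} Every point $\sum_g\lambda_gP(g,g)$ of the convex hull
$\mathcal{P}$ of $P(1,1),\ldots,P(K,K)$ is achievable. Indeed, for each
$g<K$, run the scheme on $\lfloor\lambda_gN/N_g\rfloor$ blocks, all
disjoint, and treat each remaining file with $g=K$. The costs are averages
over the files, and for every $g\in[K]$ the fraction of files treated with
parameter $g$ tends to $\lambda_g$ as $N\to\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) The triple in question is $P(r,g)$. For fixed $g$, it is affine in $r$,
and $P(K,g)=(K,1,0)=P(K,K)$. As $g\le r<K$, it lies on the segment from
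$P(g,g)$ to $P(K,K)$, and hence in $\mathcal{P}$.

(b) Let $m=\lfloor r\rfloor$ and $\theta=r-m$. The point
\begin{equation*}
(1-\theta)P(m,m)+\theta P(m+1,m+1)\in\mathcal{P}
\end{equation*}
has first coordinate $r$ and third coordinate $L^*(r)$. In the second
coordinate, $P(m+1,m+1)$ exceeds $P(m+1,m)$ by $(K-m-1)/K$. Since
$P(\cdot,m)$ is affine, the second coordinate of our point is
\begin{equation*}
\frac rK+\Big(1-\frac rK\Big)m+\theta\,\frac{K-m-1}{K}=c^*(r),
\end{equation*}
where we used that $\lceil r\rceil=m+1$ unless $\theta=0$. So
$(r,c^*(r),L^*(r))\in\mathcal{P}$. By Definition~\ref{def:ach}, increasing
$c$ preserves achievability.

(c) These triples are convex combinations of the points of $\mathcal{P}$
found in (a) and (b), so they also lie in $\mathcal{P}$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} does not ask for equal costs at the nodes, but D3C
provides them, and they can be had here too. Divide the files into $K$
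equal groups, and run the above procedure on the $j$th group with the node
labels shifted cyclically by $j$. Treat the fewer than $K$ leftover files
with $g=K$. Each node then plays each role once and bears a fraction $1/K$
of every cost, and the limiting triple is unchanged.
\end{remark}

\section{Conclusion}

When costs are summed over the nodes, a single sender achieves the full
tradeoff of \cite{YYW}. The division of data among senders in CDC, M-CDC,
and D3C balances the nodes, but the achievability theorem does not need it.
One family of XORs and a convexity argument are enough.

\appendix[Proof of Proposition~\ref{prop:files}]

One block of the scheme with $g=r$ shows that $\binom{K-1}{r-1}$ files
suffice. For the lower bound, we rederive the entropy recursion behind the
converse of Li \emph{et al.} \cite{Li} and examine its equality case.

Fix a procedure as in the proposition. Let the IVAs be independent and
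uniform, measure entropy in units of $T$ bits, and write
$X=(X_1,\ldots,X_K)$. Let $\mathcal{D}_n$ be the set of nodes storing
$w_n$. It is nonempty, since $v_{1,n}$ must be recovered. For nonempty
$\mathcal{A}\subseteq[K]$, let $Y_{\mathcal{A}}$ consist of the IVAs
$v_{q,n}$ with $q\notin\mathcal{A}$ or
$\mathcal{D}_n\not\subseteq\mathcal{A}$, and put
\begin{gather*}
e(\mathcal{A})=H(X|Y_{\mathcal{A}}),\qquad
a(\mathcal{A})=|\{n:\mathcal{D}_n\subseteq\mathcal{A}\}|,\\
b(\mathcal{A})=\sum_{n:\,\mathcal{D}_n\subseteq\mathcal{A}}
\left(\frac{|\mathcal{A}|}{|\mathcal{D}_n|}-1\right).
\end{gather*}

Let $|\mathcal{A}|\ge2$, $k\in\mathcal{A}$, and
$\mathcal{A}_k=\mathcal{A}\setminus\{k\}$. Since $\mathcal{C}_k$ determines
$X_k$, and $(X,\mathcal{C}_k)$ determines $\mathcal{V}_k$,
\begin{align}
&e(\mathcal{A})-H(X_k|Y_{\mathcal{A}})
 \ge H(X|\mathcal{C}_k,Y_{\mathcal{A}})\notag\\
&\qquad=H(\mathcal{V}_k|\mathcal{C}_k,Y_{\mathcal{A}})
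 +H(X|\mathcal{V}_k,\mathcal{C}_k,Y_{\mathcal{A}})\notag\\
&\qquad\ge a(\mathcal{A}_k)+e(\mathcal{A}_k).\label{eq:step}
\end{align}
The last step holds because the IVAs $v_{k,n}$ with
$\mathcal{D}_n\subseteq\mathcal{A}_k$ lie in neither $\mathcal{C}_k$ nor
$Y_{\mathcal{A}}$, and because $Y_{\mathcal{A}_k}$ contains
$\mathcal{V}_k$, $\mathcal{C}_k$, and $Y_{\mathcal{A}}$.

For $j\notin\mathcal{A}$, the signal $X_j$ is determined by
$Y_{\mathcal{A}}$. Hence
$e(\mathcal{A})\le\sum_{k\in\mathcal{A}}H(X_k|Y_{\mathcal{A}})$, and
summing \eqref{eq:step} over $k$ gives
\begin{equation*}
(|\mathcal{A}|-1)\,e(\mathcal{A})\ge
\sum_{k\in\mathcal{A}}\big(a(\mathcal{A}_k)+e(\mathcal{A}_k)\big).
\end{equation*}
With $b$ in place of $e$, this is an equality: a file with
$\mathcal{D}_n\subseteq\mathcal{A}$ contributes
$(|\mathcal{A}|-1)/|\mathcal{D}_n|$ to each of
$|\mathcal{A}|-|\mathcal{D}_n|$ terms on the right. Thus $d=e-b$ satisfies
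\begin{equation}\label{eq:d}
(|\mathcal{A}|-1)\,d(\mathcal{A})\ge
\sum_{k\in\mathcal{A}}d(\mathcal{A}_k).
\end{equation}
On singletons $b=0$, so $d\ge0$ there. By \eqref{eq:d} and induction,
$d\ge0$ on all nonempty sets.

The bounds on the two costs and Jensen's inequality give
\begin{equation*}
e([K])\le N\left(\frac Kr-1\right)\le b([K]),
\end{equation*}
where the second inequality is strict unless $|\mathcal{D}_n|=r$ for all
$n$. As $d([K])\ge0$, we conclude that $d([K])=0$ and that every
$|\mathcal{D}_n|$ equals $r$. By \eqref{eq:d} and downward induction, $d$
vanishes on all nonempty sets, that is,
$e(\mathcal{A})=a(\mathcal{A})(|\mathcal{A}|-r)/r$. Substituting this into
\eqref{eq:step} and using $H(X_k|Y_{\mathcal{A}})\ge0$ yields
\begin{equation*}
(|\mathcal{A}|-r)\,a(\mathcal{A})\ge(|\mathcal{A}|-1)\,a(\mathcal{A}_k).
\end{equation*}
Start from $\mathcal{D}_1$, which has size $r$ and $a(\mathcal{D}_1)\ge1$,
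and add the other nodes one at a time. This gives
\begin{equation*}
N=a([K])\ge\prod_{i=r+1}^{K}\frac{i-1}{i-r}=\binom{K-1}{r-1},
\end{equation*}
as claimed.\hfill$\square$

\end{document}
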